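# What Agreement Certifies: Dimension-Free Accuracy of Compromise Decisions in Two-stage Stochastic Linear Programming

Claude

*Autonomous unpublished manuscript*

Sen and Liu combine $M$ independent replications of a sampling algorithm into an average decision and a compromise decision, and they stop when the two agree. We ask what this agreement certifies when the number of decision variables is unrestricted, so that a minimizer of the pooled sample average may be useless. Suppose that the feasible set is bounded and convex, costs are convex and Lipschitz, and each replication reports its full sample average function on $N$ outcomes. We show that, except with probability $\delta$, the rule accepts no decision whose optimality gap exceeds a constant multiple of

$$M^{-3/2}+\sqrt{\log(1/\delta)/(NM)}.$$

This holds in every dimension and for every algorithm used within the replications, and it is sharp in that generality. The first term is unavoidable even for two-stage linear programs whose replications are solved exactly and have unique solutions. Thus order $\sqrt N$ replications are necessary and sufficient for agreement to certify the rate $(NM)^{-1/2}$ uniformly in the dimension. Stability arguments give only $1/M$ in place of $M^{-3/2}$. For exactly solved replications we also determine the worst-case expected gap without the test. It has order $M^{-1/2}+N^{-1/2}$ for the average decision, and $M^{-1}+(NM)^{-1/2}$ for the compromise decision with the best fixed proximal parameter.

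*Key words:* Stochastic Linear Programming, Compromise Decisions, Stopping Rules, Algorithmic Stability

## 1. Introduction

A sampling method for stochastic linear programming (SLP) is normally run several times, and the runs return different decisions. Sen and Liu (2016) reconcile them in two ways. One averages the decisions. The other averages the objective function approximations and optimizes again. Agreement between the two results is their signal to stop. This test draws no new outcomes, so it judges a decision on the data that produced it. The purpose of this paper is to determine how far such a test can be trusted.

The models of interest have the form

$$f^*=\min_{x\in X} f(x),\qquad f(x)=E[H(x,\tilde\omega)],\qquad H(x,\omega)=c^\top x+h(x,\omega),\tag{1}$$

where $X\subset\mathbb R^{n_1}$ is a polytope and

$$h(x,\omega)=\min\{d^\top y:\ Wy=\xi(\omega)-C(\omega)x,\ y\ge0\}.\tag{2}$$

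Replication $m=1,\dots,M$ draws $N$ outcomes $\omega^{m,i}$ and returns a decision $x^m\in X$. Put $n=NM$ and

$$F^m(x)=\frac1N\sum_{i=1}^N H(x,\omega^{m,i}),\qquad F=\frac1M\sum_{m=1}^MF^m,\qquad \bar x=\frac1M\sum_{m=1}^Mx^m .$$

We call $\bar x$ the *average decision*. Each replication also reports a continuous convex minorant $f^m\le F^m$. With $\bar f=\frac1M\sum_m f^m$ and a proximal parameter $\rho>0$, the *compromise decision* is

$$x^c=\operatorname*{argmin}_{x\in X}\Big\{\bar f(x)+\frac\rho2\|x-\bar x\|^2\Big\}.\tag{3}$$

Up to an additive constant in the objective, this is problem (16) of Sen and Liu (2016). We say that the models are *exact* if $f^m=F^m$ for all $m$. In that case $x^c=\bar x$ holds precisely when $\bar x$ minimizes the pooled function $F$.

Theorem 2 of Sen and Liu (2016) attaches an error $O_p((NM)^{-1/2})$ to agreement, without specifying how this error depends on the instance. Diao and Sen (2024) give finite-sample bounds for compromise decisions. For general convex programs, their bounds on the expected error have order $N^{-\lambda}$ with $\lambda<1/2$, and their constants grow with $n_1$.

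For sample average approximation (SAA) itself, dependence on the dimension is unavoidable. When $n_1$ is large, a minimizer of $F$ can have an optimality gap of constant order, even if it is unique (Shalev-Shwartz et al. (2009), Feldman (2016), Burla and Livni (2026)). Up to logarithms, the worst-case gap is $n_1/n+n^{-1/2}$ for $n_1\le n$ (Carmon et al. (2024)). A dimension-free guarantee for the stopping rule must therefore use the fact that the accepted minimizer is also an average of independent decisions.

We address the following questions.

1. What accuracy does agreement certify, uniformly in the number of variables?
2. How many replications are needed for that accuracy to be of order $(NM)^{-1/2}$?
3. What is lost by using the average or the compromise decision without the test?

Section 2 presents an instance on which agreement misleads. Section 3 shows that, apart from ordinary sampling error, no instance is worse by more than a constant factor. Section 4 treats the two decisions separately, and section 5 returns to the questions. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

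## 2. Motivation: An SLP on Which Agreement Misleads

Throughout, norms are Euclidean, $D$ bounds the diameter of $X$, and $L$ bounds the subgradients of $H$. Every optimality gap is at most $LD$.

**Proposition 1.** For all $M,N\ge1$ there is an SLP with fixed and complete recourse, finitely many outcomes, and at most $64n^4$ first stage variables, for which the following statements hold together with probability at least $7/8$.

(a) Each $F^m$ has a unique minimizer $x^m$.

(b) With these decisions and exact models, $x^c=\bar x$ for every $\rho>0$.

(c) Both $f(x^c)-f^*$ and $f(x^c)-F(x^c)$ are at least $\frac18LD\,M^{-3/2}$.

*Proof.* See Appendix B.

The exponent has a geometric source. In this instance each replication returns a unit vector that identifies its sample, and different samples give almost orthogonal vectors. The average of $M$ such vectors has length about $M^{-1/2}$. Exchanging one of them moves the average by about $1/M$, but it lowers the component along the original average by only about $M^{-3/2}$. This is the margin by which a hyperplane separates one average from all the others. A recourse constraint can use that margin to charge a cost only on outcomes that were not sampled.

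For fixed $M$, no increase in $N$ removes the worst-case error in Proposition 1. We show next that increasing $M$ does remove it, at exactly this rate.

## 3. Statistical Concepts behind the Stopping Rule

Our upper bounds do not use the linear structure of (2).

**Assumptions.**

1. The set $X\subset\mathbb R^{n_1}$ is compact and convex, with diameter at most $D$.
2. The cost $H$ is measurable, and integrable in $\omega$. There is a measurable $g$ with $\|g\|\le L$ such that $H(x',\omega)\ge H(x,\omega)+\langle g(x,\omega),x'-x\rangle$ for all $x,x'\in X$ and all $\omega$.
3. The $n$ outcomes are independent copies of $\tilde\omega$. The decision $x^m\in X$ is a measurable function of the outcomes of replication $m$ and of its private random numbers. These random numbers are independent of all outcomes and across replications.

Assumption 2 holds for an SLP with finite recourse values on $X$ and bounded $C(\omega)$. One takes $g=c-C(\omega)^\top\pi$, with $\pi$ an optimal basic dual solution. Assumption 3 does not require $x^m$ to minimize anything, and different replications may use different algorithms.

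Fix a minimizer $x^*$ of $f$, and write

$$G^m(x)=\frac1N\sum_{i=1}^Ng(x,\omega^{m,i}),\qquad \bar g(x)=E[g(x,\tilde\omega)].$$

For each fixed $x$ we have $E\|G^m(x)-\bar g(x)\|^2\le L^2/N$.

### 3.1. The Optimism of the Average Decision

The central quantity is the in-sample optimism $f(\bar x)-F(\bar x)$. Changing one outcome moves $\bar x$ by at most $D/M$. The stability argument of Bousquet and Elisseeff (2002) therefore bounds the expected optimism by $LD/M$. Barnes et al. (2022, Theorem 5) prove a bound of this order for averaged models with Lipschitz losses, and they give information-theoretic refinements for Bregman losses. The high-probability stability bounds of Feldman and Vondrák (2019) and Bousquet et al. (2020) retain the term $1/M$, with logarithmic factors. Convexity alone permits a better rate.

Take any points $V^m\in X$, and set

$$u^m=x^m-V^m,\qquad y^m=\bar x-u^m/M .$$

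Thus $y^m\in X$ is the average decision with $x^m$ replaced by $V^m$. The subgradient inequality and Jensen's inequality give, respectively,

$$F^m(\bar x)\ge F^m(y^m)+\frac1M\langle G^m(y^m),u^m\rangle,\qquad \frac1M\sum_mf(y^m)\ge f\Big(\bar x-\frac1{M^2}\sum_mu^m\Big).$$

Since $f$ is $L$-Lipschitz, it follows that

$$f(\bar x)-F(\bar x)\le\frac L{M^2}\Big\|\sum_mu^m\Big\|+\frac1M\sum_m\big[f(y^m)-F^m(y^m)\big]-\frac1{M^2}\sum_m\langle G^m(y^m),u^m\rangle.\tag{4}$$

**Proposition 2.** Under assumptions 1–3,

$$E[f(\bar x)-F(\bar x)]\le LD\big(M^{-3/2}+M^{-1}N^{-1/2}\big).$$

*Proof.* Use (4) with $V^m=Ex^m$. The $u^m$ are independent and centered, so the first term has mean at most $LDM^{-3/2}$. The point $y^m$ is independent of replication $m$. Hence the second term has mean zero, and so does $\langle\bar g(y^m),u^m\rangle$. Finally, $E|\langle G^m(y^m)-\bar g(y^m),u^m\rangle|\le LD/\sqrt N$. ■

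A bound on the mean cannot justify a stopping rule, because the rule may stop on exactly those samples where the optimism is large. Our main result controls the tail. For $0<\delta\le1/e$, define

$$\varepsilon(M,N,\delta)=LD\left(\frac5{M^{3/2}}+11\sqrt{\frac{\log(1/\delta)}{NM}}\right).$$

**Theorem 1.** Under assumptions 1–3, with probability at least $1-\delta$,

$$\Delta:=\big[f(\bar x)-f(x^*)\big]-\big[F(\bar x)-F(x^*)\big]\le\varepsilon(M,N,\delta).\tag{5}$$

*Proof.* See Appendix A.

The choice $V^m=Ex^m$ is not good enough for this theorem. For example, let $H(x,\omega)=|x|$, let the $x^m$ be fair signs, and let $M$ be even. The last term of (4) then equals $1/M$ whenever $\bar x=0$, which happens with probability of order $M^{-1/2}$. We instead take $V^m$ to be a randomized summary of $x^m$. It reveals little about the sample, and it leaves a residual $u^m$ that is conditionally sub-Gaussian with a small parameter.

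**Remark 1.** The bound is one-sided, and it needs convexity. Appendix B gives a convex instance with $F(\bar x)-f(\bar x)$ of order $1/M$ for every $N$. Changing the sign of its cost gives a Lipschitz instance with optimism of order $1/M$. Thus no argument using only the Lipschitz and stability constants can prove Theorem 1.

### 3.2. The Stopping Rule

**Corollary 1.** Under assumptions 1–3, the following holds with probability at least $1-\delta$, simultaneously for all $\rho>0$ and all continuous convex minorants $f^m\le F^m$:

$$f(\bar x)-f^*\le\big[F(\bar x)-\bar f(x^c)\big]+\rho D\|x^c-\bar x\|+\varepsilon(M,N,\delta).\tag{6}$$

In particular, for exact models,

$$f(\bar x)-f^*\le(L+\rho D)\|x^c-\bar x\|+\varepsilon(M,N,\delta).\tag{7}$$

*Proof.* The optimality condition for (3) gives

$$F(x^*)\ge\bar f(x^*)\ge\bar f(x^c)-\rho\langle x^c-\bar x,x^*-x^c\rangle\ge\bar f(x^c)-\rho D\|x^c-\bar x\|.$$

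Substituting in (5) proves (6). For exact models, the bracket in (6) is at most $L\|x^c-\bar x\|$. ■

The corollary covers agreement up to a tolerance, and it allows $\rho$ to depend on the data.

To state its sharpness, consider exact models. Define the *certified accuracy* $\varepsilon^*(M,N,\delta)$ as the infimum of those $t\ge0$ for which

$$P\big(x^c=\bar x\ \text{ and }\ f(x^c)-f^*>tLD\big)\le\delta$$

for all instances and replication algorithms satisfying assumptions 1–3, in all dimensions. This quantity does not depend on $\rho$.

**Theorem 2.** For $M,N\ge1$ and $0<\delta\le0.05$, let

$$\psi=\min\Big\{1,\ M^{-3/2}+\sqrt{\log(1/\delta)/(NM)}\Big\}.$$

Then $\psi/10\le\varepsilon^*(M,N,\delta)\le11\psi$. The lower bound already holds for SLP instances with fixed and complete recourse.

*Proof.* The upper bound follows from (7) and the fact that every gap is at most $LD$. For the lower bound, see Appendix B.

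At a fixed confidence level, then, agreement certifies a gap of order $(NM)^{-1/2}$ in all dimensions if and only if $M$ is at least of order $\sqrt N$. For a total budget of $n$ outcomes, this means at least order $n^{1/3}$ replications. By Proposition 1, the threshold is the same when every replication must solve its SAA problem exactly. Our matching lower bound for the square-root term uses replications that are not SAA solvers. Note also that Theorem 2 concerns false acceptance, and does not assert that agreement is likely.

**Remark 2.** For general minorants, the bracket in (6) cannot be dropped. The constant function $f^m\equiv\min_XF^m$ is a minorant that is tight at every SAA solution, and it makes agreement automatic. The test then adds nothing to the guarantee for the average decision in section 4. A method that retains only a few affine pieces, such as Stochastic Decomposition (SD, Higle and Sen (1994)), should therefore evaluate $F(\bar x)$ and use (6).

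SD also chooses its sample size during the run. Weighting the models by their sample sizes accommodates this.

**Corollary 2.** Under assumptions 1–3, suppose that replication $m$ stops after $K_m\in\{1,\dots,N\}$ outcomes. Suppose that the decision to stop at step $i$ depends only on its first $i$ outcomes and its private random numbers. Let $K=\sum_mK_m$. Redefine $F^m$ using its $K_m$ outcomes, form $F$ and $\bar f$ with weights $K_m/K$, and leave $\bar x$ unweighted. Then Theorem 1 and Corollary 1 hold with $\varepsilon(M,N,\delta)$ multiplied by $n/K$.

*Proof.* See Appendix A.

## 4. Further Results: The Two Decisions without the Test

In this section the models are exact, and each $x^m$ minimizes $F^m$. We normalize $L=D=1$. In general, one replaces $\rho$ by $\rho D/L$ and multiplies gaps by $LD$.

For a fixed $\rho$, let $R(\rho)$ be the supremum of $E[f(x^c)]-f^*$ over all dimensions, instances and choices of minimizers satisfying assumptions 1–3. We allow $\rho=\infty$, meaning $x^c=\bar x$. The symbol $\asymp$ denotes equality up to absolute constant factors.

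**Theorem 3.** Let $M\ge2$ and $N\ge1$.

(a) For $n^{-1/2}\le\rho\le\infty$,

$$R(\rho)\asymp\min\{\rho,N^{-1/2}\}+\frac{1+\min\{\rho,\sqrt M\}}M.\tag{8}$$

(b) $\inf_{\rho>0}R(\rho)\asymp M^{-1}+(NM)^{-1/2}$.

The lower bounds already hold for SLP instances with fixed and complete recourse.

*Proof.* See Appendix A for the upper bounds and Appendix B for the lower bounds.

Table 1 collects the rates. Its first three rows concern expected gaps with exactly solved SAA problems. The last row is the certified accuracy of Theorem 2 at a fixed confidence level.

**Table 1. Worst-case order of the optimality gap over all dimensions ($L=D=1$)**

| Decision | Gap | Source |
|---|---|---|
| Minimizer of the pooled function $F$ | $1$ | Shalev-Shwartz et al. (2009) |
| Average decision | $M^{-1/2}+N^{-1/2}$ | Theorem 3(a), $\rho=\infty$ |
| Compromise decision, best fixed $\rho$ | $M^{-1}+(NM)^{-1/2}$ | Theorem 3(b) |
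| Decision accepted on agreement | $M^{-3/2}+(NM)^{-1/2}$ | Theorem 2 |

The last two rows differ because of convexity. The cost of $\bar x$ is convex in the replicated decisions, but the cost of $x^c$ need not be. The proximal step in (3) can turn a displacement of order $1/M$ in its center into an unobserved cost of the same order.

It is also useful to compare (3) with a proximal term centered at a point chosen before sampling. That method attains $n^{-1/2}$ when $\rho$ is of order $n^{-1/2}$ (Shalev-Shwartz et al. (2009)). Centering at $\bar x$ thus costs an additional $1/M$. In return, the decision is less sensitive to a large $\rho$. At $\rho=1$, for example, (8) gives $N^{-1/2}+M^{-1}$, whereas a fixed center can leave a constant bias.

## 5. Conclusions

We return to the questions of section 1.

1. What accuracy does agreement certify, uniformly in the number of variables?

   - With exact models and arbitrary replication algorithms, the order is $LD\min\{1,\ M^{-3/2}+\sqrt{\log(1/\delta)/(NM)}\}$. With minorants, the guarantee holds after adding the observable model error in (6).

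2. How many replications are needed for that accuracy to be of order $(NM)^{-1/2}$?

   - With exact models and a fixed confidence level, order $\sqrt N$ replications are necessary and sufficient. Below this threshold, lengthening the replications does not improve the order of the certificate.

3. What is lost by using the average or the compromise decision without the test?

   - For exactly solved replications, the term $M^{-3/2}$ becomes at least $M^{-1}$ for the compromise decision, for every fixed $\rho$. For the average decision it becomes $M^{-1/2}$, and the sampling term deteriorates to $N^{-1/2}$.

These are worst-case statements. The instance of Proposition 1 has polynomially many first stage variables but a very large LP description, and some instances for Theorem 3 have exponentially many variables. We have not determined the sharp rates when $n_1$ is prescribed.

## Appendix A: Proofs

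By rescaling, assume $L=D=1$. Call a random vector $u$ *$s$-sub-Gaussian* if $Ee^{\langle\theta,u\rangle}\le e^{s^2\|\theta\|^2/2}$ for all $\theta$. Hoeffding's lemma states that a random variable with values in $[-s,s]$ is $s$-sub-Gaussian after centering.

### Two lemmas

The first lemma constructs the summaries $V^m$. It follows from the classical optimality conditions for rate-distortion problems (Berger (1971)) and mixture likelihoods (Lindsay (1983)). Related decompositions of a measure into concentrated parts appear in Austin (2018) and Eldan (2020). Sefidgaran et al. (2022) apply rate-distortion theory to distributed learning through the compressibility of local models.

**Lemma 1.** Let $\zeta$ be a random element with law $P$, let $z=z(\zeta)\in X$, and let $\sigma>0$. On an extension of the probability space there is a random $V\in X$ such that, conditionally on $V$,

(i) the law of $\zeta$ has density at most $e^{1/(2\sigma^2)}$ with respect to $P$;

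(ii) $z-V$ is $\sigma$-sub-Gaussian.

*Proof.* Let $\varphi(x,v)=\exp(-\|x-v\|^2/(2\sigma^2))$. For a probability measure $\nu$ on $X$, let $Z_\nu(x)=\int\varphi(x,v)\,\nu(dv)$. On $X$ we have $e^{-1/(2\sigma^2)}\le Z_\nu\le1$. By dominated convergence, $\nu\mapsto E\log Z_\nu(z)$ is weakly continuous. Since $X$ is compact, this map has a maximizer $\nu$. Define

$$k(x,v)=\varphi(x,v)/Z_\nu(x),\qquad J(v)=E\,k(z,v).$$

The directional derivative at $\nu$ toward the point mass at $v\in X$ is $J(v)-1$, so $J\le1$ on $X$. Projecting $v$ onto $X$ does not increase its distance to any point of $X$. Hence $J\le1$ on all of $\mathbb R^{n_1}$. Also $\int J\,d\nu=1$, so $J=1$ holds $\nu$-almost everywhere.

Give $(\zeta,V)$ the joint law $k(z(\zeta),v)\,P(d\zeta)\,\nu(dv)$. Its marginals are $P$ and $\nu$. Given $V=v$, the density of $\zeta$ is $k(z(\zeta),v)\le e^{1/(2\sigma^2)}$, which proves (i). For $\nu$-almost every $v$ and all $\theta$,

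$$1\ge J(v+\sigma^2\theta)=E\Big[k(z,v)\,e^{\langle\theta,z-v\rangle-\sigma^2\|\theta\|^2/2}\Big]=e^{-\sigma^2\|\theta\|^2/2}\,E\big[e^{\langle\theta,z-V\rangle}\mid V=v\big].$$

This proves (ii). ■

The second lemma is a standard type of martingale estimate.

**Lemma 2.** Let $u_1,\dots,u_k$ be adapted random vectors with $\|u_j\|\le\beta$, each $s$-sub-Gaussian conditionally on the past. Then

$$E\exp\Big(\frac{\|u_1+\dots+u_k\|^2}{4ks^2}\Big)\le\exp\Big(\frac{\beta^2}{2s^2}\Big).$$

*Proof.* Let $U_j=u_1+\dots+u_j$ and $t_j=1/(2s^2(k+j))$. Then $t_j+2s^2t_j^2\le t_{j-1}$. Expanding the square gives

$$E\big[e^{t_j\|U_j\|^2}\mid\text{past}\big]\le e^{t_j\beta^2+(t_j+2s^2t_j^2)\|U_{j-1}\|^2}\le e^{t_j\beta^2}e^{t_{j-1}\|U_{j-1}\|^2}.$$

Iterate, and use $t_k=1/(4ks^2)$ and $\sum_{j=1}^kt_j\le1/(2s^2)$. ■

### Proof of Theorem 1

Write $e^m=f-F^m$. Besides (4) and the independence of the replications, we use only the following facts about fixed points $y,w\in X$:

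$$e^m(y)-e^m(w)\ \text{ is }\ \big(\|y-w\|/\sqrt N\big)\text{-sub-Gaussian},\tag{9}$$

$$E\exp\big(N\|G^m(y)-\bar g(y)\|^2/4\big)\le\exp(2).\tag{10}$$

Hoeffding's lemma gives (9). It also shows that $g(y,\tilde\omega)-\bar g(y)$ is 1-sub-Gaussian. This vector has norm at most 2, so Lemma 2 gives (10).

Put $\kappa=\log(1/\delta)\ge1$ and

$$a=M^{-3/2},\qquad b=\sqrt{\kappa/n},\qquad\sigma=(\kappa N)^{-1/4},\qquad r=\frac1{2\sigma^2}.$$

These choices satisfy

$$\frac{\sigma\sqrt\kappa}M=\frac{\sqrt{2r}}{M\sqrt N}=\sqrt{ab},\qquad\frac{\sqrt\kappa}{M\sqrt N}\le b.\tag{11}$$

Let $\mathcal A$ be any event of probability at least $\delta$, and let $E_{\mathcal A}$ denote expectation conditional on it. We will show that $E_{\mathcal A}\Delta\le5a+11b$. This proves the theorem, because the event $\{\Delta>5a+11b\}$ then cannot have probability at least $\delta$.

Jensen's inequality gives

$$E_{\mathcal A}Y\le\log E\exp(Y)+\kappa.\tag{12}$$

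Applying (12) to $tY$ and optimizing over $t>0$ yields

$$\log E\exp(tY)\le r_0+\tfrac12s^2t^2\ \text{ for all }t>0\quad\Longrightarrow\quad E_{\mathcal A}Y\le s\sqrt{2(r_0+\kappa)}.\tag{13}$$

Apply Lemma 1 independently to each replication, with $z=x^m$ and with $\zeta$ consisting of its outcomes and private random numbers. This gives $V^m$, and hence $u^m$ and $y^m$. For $B\subseteq\{1,\dots,M\}$, define

$$w_B=\frac1M\Big(|B|\,x^*+\sum_{j\notin B}x^j\Big)\in X.$$

Let $\mathcal G_m$ be the $\sigma$-field generated by $V^m$ and all the other replications. The points $y^m$ and $w_{\{m\}}$ are $\mathcal G_m$-measurable and at most $1/M$ apart. Conditionally on $\mathcal G_m$, the vector $u^m$ is $\sigma$-sub-Gaussian, and the data of replication $m$ have density at most $\exp(r)$ with respect to their original law.

Since $\|u^m\|\le1$, inequality (4) implies $\Delta\le Y_1+\dots+Y_5$, where

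$$
\begin{aligned}
Y_1&=M^{-2}\Big\|\sum_mu^m\Big\|, &
Y_2&=-M^{-2}\sum_m\langle\bar g(y^m),u^m\rangle,\\
Y_3&=M^{-2}\sum_m\|G^m(y^m)-\bar g(y^m)\|, &
Y_4&=M^{-1}\sum_m\big[e^m(y^m)-e^m(w_{\{m\}})\big],\\
Y_5&=M^{-1}\sum_m\big[e^m(w_{\{m\}})-e^m(x^*)\big].
\end{aligned}
$$

Because $E_{\mathcal A}$ is linear, we may bound summands separately, regardless of their dependence.

*The term $Y_1$.* The $u^m$ are independent and $\sigma$-sub-Gaussian. Lemma 2 and (12) give $E_{\mathcal A}\|\sum_mu^m\|^2\le2M+4M\sigma^2\kappa$. By (11),

$$E_{\mathcal A}Y_1\le\sqrt2\,a+2\sqrt{ab}.$$

*The term $Y_2$.* Conditioning on $\mathcal G_m$ shows that $-\langle\bar g(y^m),u^m\rangle$ is $\sigma$-sub-Gaussian. By (13),

$$E_{\mathcal A}Y_2\le\sigma\sqrt{2\kappa}/M=\sqrt2\sqrt{ab}.$$

*The term $Y_3$.* Condition on $\mathcal G_m$ and combine the density bound with (10). This gives

$$E\exp\big(N\|G^m(y^m)-\bar g(y^m)\|^2/4\big)\le\exp(2+r).$$

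By (12), (11) and $\kappa\ge1$,

$$E_{\mathcal A}Y_3\le\frac{2\sqrt{2+r+\kappa}}{M\sqrt N}\le2\sqrt3\,b+\sqrt2\sqrt{ab}.$$

*The term $Y_4$.* The same conditioning, now with (9), shows that each bracket satisfies the hypothesis of (13) with $r_0=r$ and $s=1/(M\sqrt N)$. Hence

$$E_{\mathcal A}Y_4\le\frac{\sqrt{2(r+\kappa)}}{M\sqrt N}\le\sqrt{ab}+\sqrt2\,b.$$

*The term $Y_5$.* We remove replications from the average one at a time, in a variant of the block decomposition of Bousquet et al. (2020). For nonempty $B$, let $e^B=|B|^{-1}\sum_{m\in B}e^m$. Let $Q_k$ be the average of $e^B(w_B)$ over all $B$ of size $k$. Then $Y_5=Q_1-Q_M$.

If $|B'|=k+1$, then $e^{B'}$ is the average of $e^B$ over the $k$-element subsets $B$ of $B'$. Consequently $Q_k-Q_{k+1}$ is the average of

$$e^B(w_B)-e^B(w_{B\cup\{j\}})$$

over all pairs with $|B|=k$ and $j\notin B$. The two arguments are at most $1/M$ apart, and they depend only on replications outside $B$. By (9) and independence, this difference is sub-Gaussian with parameter $1/(M\sqrt{kN})$. Therefore

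$$E_{\mathcal A}Y_5\le\sum_{k=1}^{M-1}\frac{\sqrt{2\kappa}}{M\sqrt{kN}}\le2\sqrt2\,b.$$

Adding the five bounds and using $\sqrt{ab}\le(a+b)/2$, we obtain

$$E_{\mathcal A}\Delta\le\sqrt2\,a+(3+2\sqrt2)\sqrt{ab}+(2\sqrt3+3\sqrt2)\,b\le5a+11b.\qquad■$$

### Proof of Corollary 2

Define

$$\tilde F^m(x)=\frac1N\Big[\sum_{i\le K_m}H(x,\omega^{m,i})+(N-K_m)f(x)\Big],$$

and define $\tilde G^m$ in the same way from $g$ and $\bar g$. The subgradient inequality holds for this pair, so (4) does too.

The errors $f-\tilde F^m$ and $\tilde G^m-\bar g$ are the original centered sums with term $i$ multiplied by $\mathbf 1\{i\le K_m\}$. This indicator is known before outcome $i$ is drawn. Thus (9) follows by successive conditioning, and (10) follows from Lemma 2. The proof of Theorem 1 therefore applies to $\tilde F=\frac1M\sum_m\tilde F^m$.

Finally, $f-\tilde F=(K/n)(f-F)$ for the weighted function $F$. This gives (5) with the factor $n/K$, and the proof of Corollary 1 is unchanged. ■

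### Proof of the upper bounds in Theorem 3

We use three elementary properties of the minimizer over $X$ of a convex function plus $\frac\rho2\|x-v\|^2$, where $v\in X$. Each follows from strong convexity.

- (P1) The minimizer is 1-Lipschitz in $v$.
- (P2) If two convex functions differ by a $\beta$-Lipschitz function, the corresponding minimizers are at most $\beta/\rho$ apart.
- (P3) If the convex function is $\beta$-Lipschitz, the minimizer is within $\beta/\rho$ of $v$.

Let $\mu^m=Ex^m$ and $\mu=E\bar x$. Since $x^m$ minimizes $F^m$ and $x^m-\mu^m$ is centered,

$$f^*\ge EF^m(x^m)\ge f(\mu^m)+E\langle G^m(\mu^m)-\bar g(\mu^m),x^m-\mu^m\rangle\ge f(\mu^m)-N^{-1/2}.$$

By convexity, $f(\mu)\le f^*+N^{-1/2}$. By independence, $E\|\bar x-\mu\|^2\le1/M$.

Compare $x^c$ in (3) with $x^*$, with $\mu$, and with $\bar x$. In the last case use $F(\bar x)\le F(\mu)+\|\bar x-\mu\|$. This gives

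$$
\begin{aligned}
EF(x^c)-f^*&\le\min\Big\{\frac\rho2,\ N^{-1/2}+\frac\rho{2M},\ N^{-1/2}+M^{-1/2}\Big\}\\
&\le\min\{\rho,N^{-1/2}\}+\frac{\min\{\rho,\sqrt M\}}M .
\end{aligned}
$$

Next we apply the usual stability argument. Let $x^c_{m,i}$ be the compromise decision after replacing $\omega^{m,i}$ by an independent copy. The center moves by at most $1/M$, and $F$ changes by a $(2/n)$-Lipschitz function. By (P1) and (P2),

$$E[f(x^c)-F(x^c)]=\frac1n\sum_{m,i}E\big[H(x^c_{m,i},\omega^{m,i})-H(x^c,\omega^{m,i})\big]\le\frac1M+\frac2{\rho n}.$$

For $\rho\ge n^{-1/2}$, the last term is at most $2\min\{\rho,N^{-1/2}\}$. Adding the two estimates proves the upper bound in (8), including the case $\rho=\infty$. The choice $\rho=n^{-1/2}$ gives the upper bound in (b). ■

## Appendix B: The Instances

On $X$, every cost below is a finite sum of terms $\max\{0,\max_k\ell_k(x,\omega)\}$, with finitely many functions $\ell_k$ affine in $x$. Such a term is the value of

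$$\min\{y:\ y-s_k=\ell_k(x,\omega)\ \text{for all }k,\ \ y\ge0,\ s\ge0\}.$$

An index $k$ can be excluded for a given outcome by subtracting a large constant from its right-hand side. Thus all the instances have the form (1)–(2), with $c=0$, fixed and complete recourse, and nonnegative recourse values.

Let $q$ be a prime with $4n^2\le q\le8n^2$. Except in the one-variable instances, $\tilde\omega$ is uniform on the field $\mathbb F_q$. Let $\mathcal S$ be the collection of $N$-element subsets of $\mathbb F_q$. Let $\mathcal T$ be the collection of families of $M$ pairwise disjoint members of $\mathcal S$. For $T\in\mathcal T$, write $\cup T$ for the union of its members.

Let $\mathcal D$ be the event that all $n$ sampled outcomes are distinct. Then $P(\mathcal D)\ge1-n^2/(2q)\ge7/8$. On $\mathcal D$, let $S_m$ be the sample of replication $m$, and let $T_0=\{S_1,\dots,S_M\}$. A fresh outcome lies outside $\cup T_0$ with probability $1-n/q\ge3/4$.

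### Proof of Proposition 1

We use a maximum of thresholded linear functions, as in Feldman (2016), and the almost orthogonal vectors of DeVore (2007).

For $S\in\mathcal S$, let $p_S(z)=\prod_{\omega\in S}(z-\omega)$. Index the coordinates of $\mathbb R^{q^2}$ by $\mathbb F_q^2$. Let $v_S$ have entry $q^{-1/2}$ at each point $(z,p_S(z))$, and zero elsewhere. These are unit vectors. Distinct monic polynomials of degree $N$ agree at no more than $N-1$ points, so

$$0\le\langle v_S,v_{S'}\rangle\le(N-1)/q\qquad(S\ne S').\tag{14}$$

Coordinate $(\omega,0)$ of $v_S$ equals $q^{-1/2}\mathbf 1\{\omega\in S\}$.

Set $X=\operatorname{conv}\{v_S:S\in\mathcal S\}$, and define

$$a_T=\sum_{S\in T}v_S,\qquad \ell_T(x)=\langle a_T,x\rangle-1+\frac1{2M},$$

$$H(x,\omega)=\big(q^{-1/2}-x_{(\omega,0)}\big)+M^{-1/2}\max\Big\{0,\ \max_{T:\,\omega\notin\cup T}\ell_T(x)\Big\}.\tag{15}$$

Both terms are nonnegative on $X$. By (14), $\|a_T\|^2\le M+M^2N/q\le M+\frac14$. We may therefore take $L=1+\sqrt5/2$ and $D=\sqrt2$, so that $LD<3$. The dimension is $q^2\le64n^4$.

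The first term of (15) has mean $q^{-1/2}(1-N/q)$ at every $x\in X$. Let $x^\circ$ be the average of all the $v_S$. Since $|\mathcal S|\ge q$, (14) gives $\langle a_T,x^\circ\rangle\le n/q\le\frac14$. Thus the second term vanishes at $x^\circ$ for every outcome. It follows that the optimality gap of any $x$ equals the mean of the second term. Now assume that $\mathcal D$ occurs.

(a) The average of the first term over $S_m$ vanishes only at $v_{S_m}$. If $\omega\in S_m$ and $\omega\notin\cup T$, then $S_m\notin T$. Hence $\langle a_T,v_{S_m}\rangle\le\frac14$ and $\ell_T(v_{S_m})<0$. So $F^m(v_{S_m})=0$, and $x^m=v_{S_m}$ is the unique minimizer.

(b) The pooled average of the first term is affine. At $v_S$ it equals $q^{-1/2}(1-|S\cap(\cup T_0)|/n)$. It is therefore minimized at every $v_{S_m}$, and so at $\bar x=a_{T_0}/M$.

If $\omega$ was sampled and $\omega\notin\cup T$, then $T\ne T_0$. By (14), $\langle a_T,a_{T_0}\rangle\le M-1+\frac14$, and thus $\ell_T(\bar x)<0$. The pooled second term vanishes at $\bar x$. Consequently $\bar x$ minimizes $F$, and $x^c=\bar x$ for every $\rho$.

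(c) Since $\|a_{T_0}\|^2\ge M$, we have $\ell_{T_0}(\bar x)\ge1/(2M)$. This piece is present for every outcome outside $\cup T_0$. Therefore

$$f(\bar x)-f^*\ge\tfrac38M^{-3/2}\ge\tfrac18LD\,M^{-3/2}.$$

Also $F(\bar x)=q^{-1/2}(1-N/n)\le f^*$, which gives the other inequality. ■

### Proof of the lower bound in Theorem 2

Proposition 1 gives $\varepsilon^*\ge M^{-3/2}/8$.

For the other term, let $X=[0,1]$ and $H(x,\omega)=1+\omega x$ with $\omega\in\{-1,1\}$, so that $L=D=1$. For $0<\beta\le\frac12$, let $P_+$ and $P_-$ be the laws of the pooled sample when $E\tilde\omega=\beta$ and $E\tilde\omega=-\beta$. Summing over all samples, the Cauchy–Schwarz inequality gives Le Cam's bound

$$\sum\min\{P_+,P_-\}\ge\tfrac12\Big(\sum\sqrt{P_+P_-}\Big)^2=\tfrac12(1-\beta^2)^n.\tag{16}$$

By symmetry, the left side is at most $2P_+(\sum_{m,i}\omega^{m,i}\le0)$.

Work under $P_+$, and let every replication return $x^m=1$. This decision has gap $\beta$. Agreement occurs exactly when the sum of the outcomes is nonpositive. Choose $\beta=\frac12\min\{1,\sqrt{\log(1/\delta)/n}\}$. By (16), agreement has probability at least

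$$\tfrac14e^{-2n\beta^2}\ge\tfrac14\sqrt\delta>\delta .$$

Thus $\varepsilon^*\ge\beta$. Combining the two lower bounds with weights $4/5$ and $1/5$ gives $\varepsilon^*\ge\psi/10$. ■

### Proof of the lower bounds in Theorem 3

It suffices to use instances with $L,D\le3$. Dividing distances by 3 and costs by 9 restores the normalization and leaves $\rho$ unchanged.

**The term $n^{-1/2}$, for every $\rho$.** Use the preceding one-variable costs with $\beta=1/(2\sqrt n)$. The replications are now solved exactly, with the same tie-breaking rule under both laws. The gap of $x$ is $\beta x$ under $P_+$ and $\beta(1-x)$ under $P_-$. By (16), the two expected gaps sum to at least $\frac\beta2(1-\beta^2)^n\ge3\beta/8$.

**The term $\min\{\rho,N^{-1/2}\}$, for $\rho\ge n^{-1/2}$.** Let $X=[0,1]$, let $\tilde\omega$ be a fair sign, and put

$$H(x,\omega)=1+\tfrac1{32}(\beta+\omega)x,\qquad\beta=\tfrac12\min\{\rho,N^{-1/2}\}.$$

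A sum of $N$ fair signs has second moment $N$ and fourth moment at most $3N^2$. By the Paley–Zygmund inequality and symmetry, it is below $-\sqrt N/2$ with probability at least $3/32$. On that event the replication returns 1, so $E\bar x\ge3/32$. By (P3),

$$E|x^c-\bar x|\le\frac{\beta+n^{-1/2}}{32\rho}\le\frac3{64}.$$

The expected gap is therefore at least $\frac\beta{32}\cdot\frac3{64}$.

**A common setting for the remaining terms.** Let $\tilde\omega$ again be uniform on $\mathbb F_q$, and let

$$X=\Big\{x=(u,t)\in\mathbb R_+^{\mathcal S}\times\mathbb R_+^{\mathcal T}:\ \sum_Su_S+\sum_Tt_T\le1\Big\}.$$

Write $\mathbf e_S$ for the vertex with $u_S=1$, and put $H_0(x,\omega)=1-\sum_{S\ni\omega}u_S\ge0$. We will construct nonnegative costs $H_1$ and $H_2$ with subgradients of norm less than $2.1$. Both vanish at the origin, and at $\mathbf e_S$ whenever $\omega\in S$.

The actual cost is $H_j+\eta H_0$, with $\eta>0$ small enough that $L\le3$. On $\mathcal D$, its unique replicated solutions are $x^m=\mathbf e_{S_m}$. Moreover, $f^*\le\eta$.

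Let $z$ solve (3) with this center $\bar x$, but with the cost $H_j$ alone. By (P2), $x^c\to z$ as $\eta\downarrow0$, uniformly on $\mathcal D$. Gaps are nonnegative off $\mathcal D$. It therefore suffices to bound the mean of $H_j(z,\cdot)$ from below on $\mathcal D$.

**The term $\min\{\rho,\sqrt M\}/M$.** Let $\alpha=\min\{1,\rho/(4\sqrt M)\}$ and

$$H_1(x,\omega)=\frac\alpha{\sqrt M}\max_{T\in\mathcal T}\sum_{S\in T:\ \omega\notin S}u_S.$$

This cost is $\alpha$-Lipschitz. Taking $T=T_0$ shows that its mean at $\bar x$ is at least $3\alpha/(4\sqrt M)$. By (P3), its mean at $z$ is at least

$$\frac{3\alpha}{4\sqrt M}-\frac{\alpha^2}\rho\ge\frac\alpha{2\sqrt M}\ge\frac{\min\{\rho,\sqrt M\}}{8M}.$$

For $\rho\ge1$, this also supplies the term $1/M$.

**The term $1/M$, for $0<\rho\le1$.** We couple coordinates that record the sample to coordinates that overfit it, an idea related to the link function of Burla and Livni (2026). Let $w(S,\omega)=\frac12$ if $\omega\in S$, and $w(S,\omega)=1$ otherwise. Define

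$$\ell_{T,\omega}(x)=\sum_{S\in T}w(S,\omega)u_S-\tfrac12t_T-\tfrac12,$$

$$H_2(x,\omega)=M^{-1/2}\max\Big\{0,\max_T\ell_{T,\omega}(x)\Big\}+\max_{T:\ \omega\notin\cup T}t_T.$$

This cost has the required zeros and subgradient bound. Let $F_2$ be its pooled sample average. On $\mathcal D$, the pooled average of $\ell_{T_0,\omega}$ is

$$\ell(x)=\bar w\sum_{S\in T_0}u_S-\tfrac12t_{T_0}-\tfrac12,\qquad\bar w=1-\frac1{2M}.$$

Set

$$\lambda=\frac{\ell(\bar x)}{\|\nabla\ell\|^2}=\frac{\bar w-1/2}{M\bar w^2+1/4},\qquad z'=\bar x-\lambda\nabla\ell,$$

so that $\ell(z')=0$. For $M\ge2$ we have $\frac14\le\bar w-\frac12\le\bar w^2/2$ and $M\bar w^2+\frac14\le M$. Hence

$$\frac1{4M}\le\lambda\le\frac1{2M}.$$

The nonzero coordinates of $z'$ are $t_{T_0}=\lambda/2$ and $u_S=s:=1/M-\lambda\bar w\ge\lambda$ for $S\in T_0$. They sum to $1-M\lambda\bar w+\lambda/2\le1$, so $z'\in X$.

We claim that $z=z'$. Every sampled $\omega$ lies in exactly one member of $T_0$, so $\ell_{T_0,\omega}(z')=\ell(z')=0$. Every $T\ne T_0$ omits a member of $T_0$, so $\ell_{T,\omega}(z')\le\lambda/4-s/2<0$. The last term of $H_2(z',\omega)$ also vanishes for sampled $\omega$. Thus $F_2(z')=0$.

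On the other hand, $\rho\lambda\le M^{-1/2}$, so throughout $X$,

$$F_2\ge M^{-1/2}\max\{0,\ell\}\ge\rho\lambda\,\ell,$$

with equality at $z'$. The point $z'$ minimizes $\rho\lambda\ell(x)+\frac\rho2\|x-\bar x\|^2$ over the whole space. This proves the claim.

For every $\omega\notin\cup T_0$ we have $H_2(z,\omega)\ge\lambda/2$. The mean of $H_2(z,\cdot)$ is therefore at least $3/(32M)$.

Each term of (8) has now been attained up to a constant, which proves (a). The lower bounds $n^{-1/2}$ and $1/M$ hold for every $\rho>0$, which proves (b). ■

### The instance of Remark 1

On the preceding simplex, take $H(x,\omega)=\max_{S\ni\omega}u_S$, which is minimized at the origin for every outcome. Let replication $m$ return $\mathbf e_{S_m}$ when its outcomes are distinct, and the origin otherwise. On $\mathcal D$ we have $F(\bar x)=1/M$, whereas $f(\bar x)=n/(qM)\le1/(4M)$.
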